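# THE CIRCLE CRITERION FOR COMPLEX SYSTEMS IS NOT NECESSARY UP TO ANY CONSTANT FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with complex coefficients is closed by $m$ nonlinearities, possibly time-dependent, that satisfy $|x_i|\le R|y_i|$. Let $R_{\rm abs}$ be the threshold of absolute stability, and $R_S$ the threshold certified by a Hermitian Lyapunov form and the S-procedure. For constant coefficients and $m=1$ the two are known to coincide. We show that in general $R_{\rm abs}/R_S$ is unbounded. For constant coefficients it can be as large as $(\log m)^{1/2-o(1)}$. For periodic systems of order $d$ with a single nonlinearity it can be as large as $c\sqrt{d/\log d}$. We also prove that, for every system with constant coefficients and a Hurwitz linear part, polynomial Lyapunov functions of degree $p$ certify at most $12pR_S$, whatever the order and the number of nonlinearities. Thus no fixed degree determines $R_{\rm abs}$ up to a constant factor.

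Bibliography: 12 titles.

## Introduction

Fradkov and Jakubovič [1] proved that the S-procedure is lossless for two regular Hermitian constraints. We take up the problem for which the procedure was devised [2]. Consider the system

$$\dot\xi=A\xi+Bx,\qquad y=C\xi,\qquad \xi\in\mathbf C^d,\quad x,y\in\mathbf C^m, \tag{0.1}$$

$$|x_i(t)|\le R\,|y_i(t)|,\qquad i=1,\dots,m. \tag{0.2}$$

The matrices are complex, and either constant or periodic and piecewise continuous. The system is *absolutely stable* if all solutions of (0.1), (0.2) decay exponentially, with common constants. Let $R_{\rm abs}$ be the supremum of the values of $R$ for which this holds.

Given a Hermitian form $V=\xi^*P\xi$ and multipliers $\tau_i\ge0$, put

$$S(\xi,x)=-\dot V-\sum_{i=1}^m\tau_i\,(R^2|y_i|^2-|x_i|^2), \tag{0.3}$$

where $\dot V$ is the derivative along (0.1). Let $R_S$ be the supremum of the $R$ for which $V$ and $S$ can both be made positive definite. For constant coefficients, $P$ and $\tau$ are constant, and the frequency theorem turns this condition into the multivariable circle criterion. For periodic coefficients, $P$ and $\tau$ have the same period, $P$ is Lipschitz, and definiteness is uniform in $t$. Always $R_S\le R_{\rm abs}$. The question is whether

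$$R_{\rm abs}\le \text{const}\cdot R_S \tag{0.4}$$

with an absolute constant.

For real signals this question was raised by Megretski [3] and answered negatively by Rump [4]. For complex signals, several results point the other way. With constant coefficients and $m=1$ one has $R_{\rm abs}=R_S$ [5]. For any $m$ the S-procedure is lossless if (0.2) is replaced by time-invariant integral constraints [6]. It also determines the threshold for the existence of a Hermitian Lyapunov form up to the factor $4/\pi$ [7]. Lower bounds for the complex stability radius of time-varying systems were studied in [8].

The closest negative result is Treil's theorem [9], that the structured singular value of a matrix [10] can be arbitrarily smaller than its scaled upper bound. That theorem concerns constant gains $x_i/y_i$. Time-dependent gains can lower the stability threshold, so it does not decide (0.4). To our knowledge, (0.4) has remained open for complex signals.

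We show that (0.4) is false, both for constant coefficients with many nonlinearities (Theorem 2.1) and for periodic coefficients with one nonlinearity (Theorem 2.2). In the second case the loss is polynomial in the order of the system, although the S-procedure involves only one constraint. We then use a duality argument to show that, for constant coefficients and Hurwitz $A$, Lyapunov polynomials of degree $p$ improve on $R_S$ by a factor of at most $12p$ (Theorem 3.1). It was known that no fixed degree gives an exact stability criterion for switched systems [11]. Our examples show that no fixed degree comes even within a constant factor of $R_{\rm abs}$ (Theorem 3.2).

The construction iterates one finite network $N$ times and gains a factor $\sqrt N$. It was suggested by the similar growth of the Cauchy integral on the generations of a planar Cantor set (see [12]), but no result about that integral is used. Below, $c$ denotes positive absolute constants and logarithms are natural.

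## §1. Cascades that distinguish scalar gains from matrix gains

DEFINITION. A *cascade* of length $n$ and width $w$ is a recursion in $\mathbf C^w$ of the form

$$\xi_0=b_0s,\qquad y_t=c_t\xi_{t-1},\qquad x_t=\delta_ty_t,\qquad \xi_t=A_t\xi_{t-1}+b_tx_t\quad(1\le t\le n). \tag{1.1}$$

Here $b_t$ are columns, $c_t$ are rows, $s$ is the scalar input, and $\delta_t$ are the gains. The output is $c_0\xi_n=f(\delta_1,\dots,\delta_n)s$.

The same recursion can be run with signals $s,x_t,y_t\in\mathbf C^2$, states in $\mathbf C^w\otimes\mathbf C^2$, and $2\times2$ matrix gains $\Delta_t$. Then $f(\Delta_1,\dots,\Delta_n)$ is a $2\times 2$ matrix, and for unitary $U$

$$f(U\Delta_1U^*,\dots,U\Delta_nU^*)=Uf(\Delta_1,\dots,\Delta_n)U^*. \tag{1.2}$$

Each gain of a cascade may be replaced by a separate copy of a second cascade. The result is again a cascade, whose transfer function is the composition of the two. The lengths multiply. The widths add, since the outer state is held fixed while one inner copy runs, and all the copies can use the same coordinates.

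Let $e_1,e_2$ be the standard basis of $\mathbf C^2$, and put $J=e_2e_1^*$. Thus $J^2=0$. Both counterexamples rest on the next lemma.

LEMMA 1.1. *For every integer $j\ge2$ there are a cascade of length $q=2j(j+1)$ and width $2j$, and a number $\kappa\in[2^{-16},2^{-12}]$, with the following properties.*

(a) *If $R\le1$ and all scalar gains satisfy $|\delta_t|\le R$, then $|f(\delta)|\le R+2^{-10j}$.*

(b) *For every $\rho>0$ there are unitary matrices $U_1,\dots,U_q$ such that*

$$f(\rho U_1JU_1^*,\dots,\rho U_qJU_q^*)=(\rho+\kappa\rho^3)J .$$

The function $f$ will be a perturbed average of its arguments. Averaging unequal scalars loses an amount proportional to their variance, and this loss absorbs the second-order part of the perturbation. The first-order part will almost cancel for scalars, but not for matrices.

PROOF. *Step 1: the index set.* Let $\Omega$ be the disjoint union of $2j$ groups, each with $j+1$ points, arranged in the order

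$$E_0,\ E_1,\ \dots,\ E_{j-1},\ F_{j-1},\ \dots,\ F_1,\ F_0. \tag{1.3}$$

Give each of $E_\ell$ and $F_\ell$ the mass $w_\ell=w_0/(\ell+1)^2$, spread equally over its points, with total mass one. Then $w_0\ge3/\pi^2$, so $w_1\ge1/16$. We write $\langle\cdot\rangle$ for the mean over $\Omega$ and $\|\cdot\|_2$ for the corresponding $L^2$ norm. Let $\zeta$ be a function on $\Omega$ that runs through the $(j+1)$st roots of unity on each group.

Define polynomials $u(z)=\sum_{k<j}u_kz^k$ and $v(z)=\sum_{k<j}v_kz^k$, whose coefficients are functions on $\Omega$. On $E_0$ and $F_0$ put $u=v=1$. On $E_\ell$ with $\ell\ge1$ put

$$v(z)=1+\tfrac12\zeta z^\ell,\qquad u(z)=\sum_{\nu\ge0,\ \nu\ell<j}\left(-\tfrac12\zeta z^\ell\right)^\nu . \tag{1.4}$$

On $F_\ell$ use the same formulas with $u$ and $v$ interchanged. Then $u_0=v_0=1$. For $|z|\le1$ we have, at every point of $\Omega$,

$$|u(z)v(z)-1|\le|z|^j,\qquad |u(z)|,\ |v(z)|\le(1-|z|/2)^{-1}. \tag{1.5}$$

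If $(k,l)\ne(0,0)$, then on each group $u_kv_l$ is either zero or a constant multiple of $\zeta^\nu$ with $1\le\nu\le j$. Hence

$$\langle u_kv_l\rangle=0\qquad\text{for }(k,l)\ne(0,0). \tag{1.6}$$

*Step 2: the coupling.* Put $a_0=1_{E_0}/w_0$ and $a_k=2\bar\zeta\,1_{E_k}/w_k$ for $k\ge1$. Define $a_k'$ in the same way with $F_k$ in place of $E_k$. By (1.4), $\langle a_kv_l\rangle$ and $\langle a'_ku_l\rangle$ equal $1$ if $k=l$ and $0$ otherwise. Define an operator on functions on $\Omega$ by

$$Kx=\sum_{k=1}^{j-1}v_k\,\langle a_{k-1}x\rangle+\sum_{k=1}^{j-1}a'_{k-1}\,\langle u_kx\rangle . \tag{1.7}$$

With the convention $u_j=v_j=0$, these relations and (1.6) give

$$Kv_k=v_{k+1},\qquad \langle u_k\,Kx\rangle=\langle u_{k+1}x\rangle\qquad(0\le k<j). \tag{1.8}$$

For $k\ge1$, the function $v_k$ is supported on $E_k$ and the groups $F_\ell$, all of which follow $E_{k-1}$. The function $u_k$ is supported on $F_k$ and the groups $E_\ell$, all of which precede $F_{k-1}$. So $K$ is strictly block triangular: the values of $Kx$ on a group depend only on the values of $x$ on earlier groups.

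Next we show that $\|K\|\le4$. The functions $v_1,\dots,v_{j-1}$ are mutually orthogonal, since on each group the nonzero ones involve different powers of $\zeta$. Since $w_\ell\le(k/\ell)^2w_k$ for $1\le\ell\le k$,

$$\|v_k\|_2^2=\frac{w_k}4+\sum_{\ell\mid k}w_\ell4^{-k/\ell}\le w_k\Big(\frac14+\sum_{\nu\ge1}\frac{\nu^2}{4^\nu}\Big)=w_k\Big(\frac14+\frac{20}{27}\Big)\le w_k .$$

The functions $a_{k-1}$ have disjoint supports, and $\|a_{k-1}\|_2^2\le4/w_{k-1}$. The first sum in (1.7) therefore has norm $\max_k\|v_k\|_2\|a_{k-1}\|_2\le2$. The same argument applies to the second sum.

*Step 3: the cascade.* Put $\theta=2^{-5}$. Attach a gain to each point of $\Omega$, and let $\Delta$ denote multiplication by the gains. Consider the network

$$y=s+\theta Kx,\qquad x=\Delta y,\qquad \text{output}=\langle x\rangle .$$

Process the points in the order (1.3), storing $s$ and the partial sums of $\langle x\rangle$, $\langle a_{k-1}x\rangle$ and $\langle u_kx\rangle$ for $1\le k<j$. By Step 2, each sum is complete before it is used. We obtain a cascade of length $q$ and width $2j$, with

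$$f(\Delta)=\big\langle\Delta(I-\theta K\Delta)^{-1}1\big\rangle .$$

Write $\Delta=Y+Z$, where the scalar or matrix $Y$ is constant on $\Omega$. We use the identities

$$\Delta(I-\theta K\Delta)^{-1}=(I-\theta YK)^{-1}Y+(I-\theta YK)^{-1}Z(I-\theta K\Delta)^{-1},$$

$$(I-\theta K\Delta)^{-1}=\big[I+\theta(I-\theta K\Delta)^{-1}KZ\big](I-\theta KY)^{-1}.$$

Since $Y$ commutes with $K$, (1.8) gives $(I-\theta KY)^{-1}1=v(\theta Y)$ and $\langle(I-\theta YK)^{-1}x\rangle=\langle u(\theta Y)x\rangle$. Also $\langle u(\theta Y)\rangle=1$ by (1.6). Writing $u=u(\theta Y)$ and $v=v(\theta Y)$, we arrive at

$$f(\Delta)=Y+\langle uZv\rangle+\theta\,\big\langle uZ\,(I-\theta K\Delta)^{-1}K\,Zv\big\rangle. \tag{1.9}$$

*Step 4: proof of* (a). Take $Y=\langle\delta\rangle$ and put $\sigma=\|Z\|_2$. Then $|Y|^2+\sigma^2\le R^2\le1$, so $|Y|\le R-\sigma^2/2$. Since $\langle Z\rangle=0$, (1.5) gives

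$$|\langle uZv\rangle|=|\langle(uv-1)Z\rangle|\le\theta^j\sigma .$$

Since $\theta\|K\|\le1/8$, the last term of (1.9) has modulus at most $(64/63)^2\sigma^2/7\le\sigma^2/4$. Consequently

$$|f(\delta)|\le R+\theta^j\sigma-\sigma^2/4\le R+\theta^{2j}.$$

*Step 5: proof of* (b). Take $Y=\rho J$ and put $\gamma=\theta\rho/2$. Outside $E_1$ let the gain be $Y$. On $E_1$ let it be

$$\Delta=\frac{\rho}{1+\gamma^2}\,(e_2-\gamma\bar\zeta e_1)(e_1+\gamma\zeta e_2)^* .$$

The two vectors in parentheses are orthogonal and have squared length $1+\gamma^2$. So every gain is unitarily conjugate to $\rho J$.

The function $Z$ is supported on a single group, so the last term of (1.9) vanishes by triangularity. On $E_1$ we have $u=I-\gamma\zeta J$ and $v=I+\gamma\zeta J$. There $uYv=Y$ and

$$u\Delta v=\frac{\rho}{1+\gamma^2}\big((1+\gamma^2)e_2-\gamma\bar\zeta e_1\big)\big((1+\gamma^2)e_1^*+\gamma\bar\zeta e_2^*\big).$$

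Since $j+1\ge3$, both $\bar\zeta$ and $\bar\zeta^2$ average to zero on $E_1$. The average of $u\Delta v$ over $E_1$ is therefore $\rho(1+\gamma^2)J$. By (1.9), $f(\Delta)=(\rho+w_1\gamma^2\rho)J$. This is (b), with $\kappa=2^{-12}w_1$. ∎

LEMMA 1.2. *Let $N\ge16$ be even, $j=\lceil\log N\rceil$, and $q=2j(j+1)$. There is a cascade of length $q^N+1$ and width $2jN$ with the following properties.*

(a) *$|f(\delta)|\le1/2$ whenever all scalar gains satisfy $|\delta_t|\le1$.*

(b) *For some matrix gains of norm at most $800/\sqrt N$ one has $f(\Delta)=\lambda e_1e_1^*$ with $\lambda\ge2$.*

PROOF. Let $f_1$ be the cascade of Lemma 1.1. Obtain $f_{k+1}$ by replacing each gain of $f_1$ with a copy of $f_k$. Since $N2^{-10j}\le1/2$, induction and Lemma 1.1(a) show that

$$|f_k(\delta)|\le\tfrac12+k2^{-10j}\le1\qquad\text{for }k\le N\text{ and }|\delta_t|\le\tfrac12 .$$

Put $\rho_0=r=\sqrt{2/(\kappa N)}$ and $\rho_{k+1}=\rho_k+\kappa\rho_k^3$. By Lemma 1.1(b), (1.2) and induction, $f_k$ takes the value $\rho_kJ$ at some matrix gains of norm $r$.

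For $0\le a\le1/2$ we have $(1+a)^{-2}\le1-a$. Hence $\rho_{k+1}^{-2}\le\rho_k^{-2}-\kappa$ as long as $\kappa\rho_k^2\le1/2$. Because $\rho_0^{-2}=\kappa N/2$, this cannot continue for $N/2$ steps. So $\kappa\rho_{N/2}^2>1/2$, and each further step multiplies $\rho_k$ by at least $3/2$. It follows that

$$r\rho_N\ge\frac{(3/2)^{N/2}}{\kappa\sqrt N}\ge2 .$$

Pass the output of $f_N$ through one more gain, which requires no additional width. For scalar gains bounded by $1/2$, the resulting transfer function is bounded by $1/2$. If the last matrix gain is $rJ^*$, it takes the value $r\rho_Ne_1e_1^*$. Finally, replace $b_t$ by $b_t/2$ for all $t\ge1$. This doubles both bounds on the gains, and $2r\le800/\sqrt N$. ∎

## §2. The loss of the circle criterion

DEFINITION. A *double solution of level $r$* is a solution of (0.1) with signals in $\mathbf C^2$,

$$\dot\Xi=A\Xi+BX,\qquad Y=C\Xi,\qquad \Xi(t)\in\mathbf C^{d\times2}\setminus\{0\},$$

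whose rows satisfy $|X_i(t)|\le r|Y_i(t)|$. For constant coefficients we require $\Xi$ and $X$ to be constant. For coefficients of period $T$ we require $\Xi(T)=e^{i\varphi}\Xi(0)$ for some real $\varphi$.

LEMMA 2.1. *If a double solution of level $r$ exists, then $R_S\le r$.*

PROOF. Suppose that (0.3) is positive definite for some $R\ge r$. Evaluate it on the two columns of $(\Xi,X)$ and add. Since $R^2|Y_i|^2\ge|X_i|^2$, the function $\operatorname{tr}(\Xi^*P\Xi)$ is strictly decreasing. But it is constant in the first case, and takes equal values at $0$ and $T$ in the second. ∎

We close the cascade of Lemma 1.2 into a loop by replacing $A_n$ and $b_n$ with $b_0c_0A_n$ and $b_0c_0b_n$. Indices are now read modulo $n$. One turn of the loop acts on $\xi_0$ as a matrix $b_0\psi(\delta)$, where the row $\psi(\delta)$ satisfies $\psi(\delta)b_0=f(\delta)$. By Lemma 1.2(a), there is a constant $M$, depending on the cascade, such that

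$$\|\text{any product of $k$ consecutive steps }A_t+\delta b_tc_t\|\le M\,2^{-k/n}. \tag{2.1}$$

Here the gain $\delta$, with $|\delta|\le1$, may be chosen anew at every step.

THEOREM 2.1. *For every sufficiently large $m$ there is a system* (0.1) *with constant complex coefficients and $m$ nonlinearities such that*

$$R_{\rm abs}\ge1,\qquad R_S\le\frac1c\sqrt{\frac{\log\log\log m}{\log m}} .$$

PROOF. Take the loop with parameter $N$, and consider the system

$$\dot\xi_i=-\xi_i+A_i\xi_{i-1}+b_ix_i,\qquad y_i=c_i\xi_{i-1},\qquad i\in\mathbf Z/n\mathbf Z, \tag{2.2}$$

where $\xi_i\in\mathbf C^w$. It has $n=q^N+1$ nonlinearities.

If (0.2) holds with $R=1$, then $x_i=\delta_i(t)y_i$ with measurable $\delta_i$ and $|\delta_i|\le1$. Thus $\dot\xi=(-I+H(t))\xi$, where $H(t)$ maps block $i-1$ to block $i$ by $A_i+\delta_i(t)b_ic_i$. By (2.1), every product $H(t_k)\cdots H(t_1)$ has norm at most $M2^{-k/n}$. The Peano–Baker series gives, for $t\ge s$,

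$$|\xi(t)|\le e^{-(t-s)}\sum_{k\ge0}M2^{-k/n}\frac{(t-s)^k}{k!}\,|\xi(s)|=Me^{-(1-2^{-1/n})(t-s)}|\xi(s)| .$$

Hence $R_{\rm abs}\ge1$.

Now take the matrix gains of Lemma 1.2(b) and divide the last one by $\lambda$. The input $e_1$ then produces the output $e_1$, so the run closes up around the loop. Its states form a nonzero equilibrium of (2.2) with signals in $\mathbf C^2$. This is a double solution of level $800/\sqrt N$, and Lemma 2.1 gives $R_S\le800/\sqrt N$.

Since $\log n=O(N\log\log N)$, we can choose $N\ge c\log m/\log\log\log m$ with $n\le m$. Zero columns of $B$ and zero rows of $C$ bring the number of nonlinearities up to $m$. ∎

THEOREM 2.2. *For every sufficiently large $d$ there is a system* (0.1) *of order $d$, with periodic piecewise constant complex coefficients and one nonlinearity, such that*

$$R_{\rm abs}\ge1,\qquad R_S\le\frac1c\sqrt{\frac{\log d}{d}} .$$

PROOF. We carry out the steps of the loop one after another, with state $(\xi,\eta)\in\mathbf C^w\times\mathbf C$ and period $2n$. For $i=1,\dots,n$ put

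$$\dot\xi=0,\qquad\dot\eta=x,\qquad y=c_i\xi\qquad\text{on }[2i-2,\,2i-1).$$

If $|x|\le|y|$, this interval adds $\delta c_i\xi$ to $\eta$, for some $\delta$ with $|\delta|\le1$.

On $[2i-1,2i)$ put $B=0$ and $C=0$, and let $A$ be a logarithm of an invertible matrix $G_i'$. We choose $G'_i$ close to the map

$$G_i(\xi,\eta)=(A_i\xi+b_i\eta,\ 0).$$

Suppose first that the maps $G_i$ themselves are used. After the first step, the recursion is exactly the loop. By (2.1) there is a $k$ such that every transition matrix over $k$ periods has norm at most $1/4$. With the matrix gains of Lemma 1.2(b), the transition matrix over one period has the eigenvalue $\lambda\ge2$.

The scalar gains over $k$ periods range over a compact polydisc. So we can choose invertible $G_i'$ so close to $G_i$ that the first transition matrices have norm at most $1/2$, while the second still has spectral radius greater than $1$. The first property gives $R_{\rm abs}\ge1$.

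Multiply all the matrix gains by $a\in[0,1]$. At $a=0$ the spectral radius of the transition matrix over one period is less than $1$, by the stability just proved. At $a=1$ it exceeds $1$. For some $a$ it therefore equals $1$, and an eigenvector with a unimodular eigenvalue gives a double solution of level $800/\sqrt N$. By Lemma 2.1, $R_S\le800/\sqrt N$.

The order of the system is $2N\lceil\log N\rceil+1$. Choose $N\ge cd/\log d$ so that this is at most $d$, and add uncoupled stable equations if necessary. ∎

REMARK. The proofs give more than the failure of one criterion. Take two copies of the linear part, and impose (0.2) on the Euclidean norms of the paired signals. The resulting system is not absolutely stable at $R=800/\sqrt N$. Hence the bounds of Theorems 2.1 and 2.2 apply to every sufficient condition that also guarantees absolute stability of this doubled system.

## §3. Duality and Lyapunov functions of higher degree

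Let $R_p$ be the supremum of the $R$ for which there is a real polynomial $V$ of degree at most $p$ in $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ such that

$$V>0,\quad\dot V<0\qquad\text{whenever }\xi\ne0\text{ and }|x_i|\le R|y_i|\text{ for all }i. \tag{3.1}$$

For periodic systems the coefficients of $V$ are Lipschitz functions of $t$ with the same period, and (3.1) is required for almost all $t$.

By a *Gaussian vector* we mean a complex linear image of a standard complex Gaussian vector. Testing a dual solution on Gaussian vectors is a familiar device in the quadratic case; see [7]. The following inequality extends it to degree $p$.

LEMMA 3.1. *Let $(\xi,x,y)$ be a Gaussian vector, where $x$ and $y$ are scalars with $\mathbf E|x|^2\le r^2\,\mathbf E|y|^2$. If $h$ is a complex polynomial of degree at most $p-1$ in $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$, then*

$$\mathbf E\,|h(\xi)||x|\le12pr\,\mathbf E\,|h(\xi)||y| .$$

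PROOF. If $y=0$ almost surely, then $x=0$ too. Otherwise, after scaling and a unitary change of the underlying standard vector $g$, we may assume that $y=g_1$ and $x=\alpha g_1+\beta g_2$ with $|\alpha|^2+|\beta|^2\le r^2$.

The law of $g$ is invariant under the rotations

$$(g_1,g_2)\mapsto(g_1\cos\varphi+g_2\sin\varphi,\ -g_1\sin\varphi+g_2\cos\varphi).$$

It therefore suffices to prove the inequality for averages over $\varphi$ along each orbit. Put $a=(|g_1|^2+|g_2|^2)^{1/2}$. On the orbit, $|x|\le ra$. Multiply $y$ by the unimodular constant that makes the larger of $g_1,g_2$ real, and take the real part. This shows that

$$|y|\ge \frac a{\sqrt2}\,|\sin(\varphi-\varphi_0)|$$

for some $\varphi_0$.

On the orbit $h$ is a trigonometric polynomial of degree at most $p-1$. Each of its $2p-1$ Fourier coefficients is bounded by the average $\bar h$ of $|h|$, so $|h|\le2p\bar h$. The set where $|\sin(\varphi-\varphi_0)|<1/(4p)$ has normalized measure at most $1/(4p)$, and thus contributes at most $\bar h/2$ to that average. So the average of $|h||y|$ is at least $a\bar h/(8\sqrt2\,p)$. The average of $|h||x|$ is at most $ra\bar h$, and $8\sqrt2<12$. ∎

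LEMMA 3.2. *Suppose that $V$ has degree at most $p$ and satisfies* (3.1) *at a given time, with $R\ge12pr$. Let $(\xi,x)$ be a Gaussian vector with $\mathbf E|\xi|^2>0$, put $y=C\xi$, and suppose that $\mathbf E|x_i|^2\le r^2\,\mathbf E|y_i|^2$ for all $i$. Then $\mathbf E\dot V<0$.*

PROOF. Write $\dot V=W(\xi)+\sum_i\operatorname{Re}(h_i(\xi)x_i)$, where each $h_i$ has degree at most $p-1$. Maximizing over $x$ in (3.1), we get $W+R\sum_i|h_i||y_i|<0$ for $\xi\ne0$. Since $\xi\ne0$ almost surely, Lemma 3.1 gives

$$\mathbf E\dot V<\sum_i\big(\mathbf E|h_i||x_i|-R\,\mathbf E|h_i||y_i|\big)\le0 .\qquad∎$$

THEOREM 3.1. *For every system* (0.1) *with constant coefficients and Hurwitz matrix $A$, and for every $p\ge2$,*

$$R_S\le R_p\le12p\,R_S .$$

PROOF. The left inequality follows from the definitions. To prove the right one, fix $r>R_S$.

Consider the forms (0.3) with $R=r$, arbitrary Hermitian $P$, and $\tau\ge0$. They make up a convex cone. If one of them were positive definite, setting $x=0$ would give $A^*P+PA<0$. Since $A$ is Hurwitz, this would imply $P>0$, contradicting $r>R_S$. So the cone contains no positive definite form.

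By the separation theorem there is a nonzero positive semidefinite matrix whose pairing with every form of the cone is nonpositive. Let $(\xi,x)$ be a Gaussian vector with this covariance, and put $z=A\xi+Bx$. Varying $P$ and $\tau$ separately, we obtain

$$\mathbf E(z\xi^*+\xi z^*)=0,\qquad \mathbf E|x_i|^2\le r^2\,\mathbf E|y_i|^2 . \tag{3.2}$$

In particular $\mathbf E|\xi|^2>0$, since otherwise $x$ would vanish as well.

By (3.2), the covariance of the Gaussian vector $\xi+\varepsilon z$ differs from that of $\xi$ by $O(\varepsilon^2)$ for real $\varepsilon$. The Gaussian mean of a polynomial is a polynomial in the covariance. Hence, for every polynomial $V$,

$$\mathbf E\dot V=\frac{d}{d\varepsilon}\,\mathbf E\,V(\xi+\varepsilon z)\Big|_{\varepsilon=0}=0 .$$

By Lemma 3.2, no polynomial of degree at most $p$ satisfies (3.1) with $R\ge12pr$. It remains to let $r$ decrease to $R_S$. ∎

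THEOREM 3.2. *The systems of Theorems* 2.1 *and* 2.2*, for which $R_{\rm abs}\ge1$, satisfy respectively*

$$R_p\le\frac pc\sqrt{\frac{\log\log\log m}{\log m}}\qquad\text{and}\qquad R_p\le\frac pc\sqrt{\frac{\log d}{d}}$$

*for every $p\ge2$.*

PROOF. The first system is absolutely stable, so its matrix $A$ is Hurwitz. The first bound therefore follows from Theorems 2.1 and 3.1.

For the second, let $(\Xi,X)$ be the double solution of level $r=800/\sqrt N$ found in the proof of Theorem 2.2. Let $g$ be a standard Gaussian vector in $\mathbf C^2$. Then $(\Xi(t)g,X(t)g)$ solves (0.1) and meets the conditions on $(\xi,x)$ in Lemma 3.2. If $V$ satisfied (3.1) with $R\ge12pr$, the function $\mathbf E\,V(t,\Xi(t)g)$ would be strictly decreasing. This is impossible, because $\Xi(T)g$ and $\Xi(0)g$ have the same law and $V$ has period $T$. ∎

REMARK. Theorems 2.1 and 2.2 give lower bounds for the worst possible loss. We have not proved matching upper bounds. The construction uses complex coefficients, through the vanishing of both $\langle\zeta\rangle$ and $\langle\zeta^2\rangle$. It does not decide whether (0.4) holds when $A$, $B$, $C$ are real and the signals are complex.
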